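# The Curiosity Threshold in Expected Free Energy-based Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning by Expected Free Energy (EFE) can be written as minimization of a variational free energy with epistemic priors, and this has been proposed as a route to scalable active inference. We determine what the minimization costs. We consider finite state space models with preferences over observations, and give the epistemic priors a weight $\beta$, so that active inference is the case $\beta=1$. For every $\beta<1$, the global minimum can be approximated and the optimal posterior sampled in quasi-polynomial time, with no assumption on mixing, observability or the form of the posterior. At $\beta=1$, approximating the minimum is PSPACE-complete. For every $\beta>1$ it is NEXP-complete, which unconditionally excludes deterministic polynomial-time algorithms. Both lower bounds allow an additive error almost as large as the model, and both apply to choosing the first action. By comparison, the classical search for an action sequence of low EFE lies in the class MA for every $\beta$. Active inference thus sits exactly at a computational phase transition.

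**Keywords:** Active Inference, Bounded Rationality, Computational Complexity, Epistemic Priors, Expected Free Energy, Planning as Inference, Variational Inference

## 1 Introduction

A main attraction of planning as inference (Attias, 2003) is that inference in a state space model is cheap. One forward and one backward sweep give the exact posterior, however long the horizon. Active inference asks more of a plan: it should also produce informative observations. The Expected Free Energy (EFE) expresses both demands in a single cost (Friston et al., 2015).

De Vries et al. (2025) joined these ideas. They added epistemic priors to the generative model, chosen so that the variational free energy equals the average EFE plus a complexity term. Their aim was to hand information-seeking planning to general-purpose inference engines. However, the new priors depend on the posterior, so the usual guarantees for inference on a chain are lost. This leaves open whether the new functional can be minimized efficiently, and whether minimizing it is any easier than the policy search it replaces.

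We show that the answer is governed by one number, the weight $\beta$ of the epistemic priors relative to the complexity term. Below one, the global optimum is computable in quasi-polynomial time for every finite model. At one, the problem is PSPACE-complete. Above one, it is NEXP-complete. The last two classes are those of closed-loop and of decentralized planning under partial observability. Here they arise for a single agent choosing a fixed sequence of actions.

Section 2 defines the functional and Section 3 reviews earlier work. Section 4 states the main theorem, and Section 5 discusses its consequences. The proofs are in the appendices.

## 2 The Free Energy Functional

Consider the generative model

$$p(yx\theta u)=p(x_0)p(\theta)\prod_{k=1}^T p(y_k|x_k,\theta)\,p(x_k|x_{k-1},u_k)\,p(u_k) \tag{1}$$

with observations $y$, states $x$, parameter $\theta$ and policy (action sequence) $u$. Preferences are given by $\hat p(y)=\prod_k\hat p(y_k)$. All variables have finite ranges. The factors are tables of rational numbers, which may depend on $k$, and $N$ is their total length in bits. We write $w=p(yx\theta u)\hat p(y)$ and assume that $w\not\equiv0$.

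For a posterior $q(yx\theta u)$ and a *curiosity weight* $\beta\ge0$, the cost of a policy is

$$G_\beta(u)=\underbrace{E\Big[\log\frac1{\hat p(y)}\Big]}_{\text{pragmatic cost}}-\beta\underbrace{E\Big[\log\frac{q(x|y)}{q(x|u)}\Big]}_{\text{salience}}-\beta\underbrace{E\Big[\log\frac{q(\theta|yx)}{q(\theta|x)}\Big]}_{\text{novelty}}, \tag{2}$$

with expectations under $q(yx\theta|u)$. For $\beta=1$ this is the EFE $G'$ in Eq. (4) of De Vries et al. (2025). They carry out their construction for preferences over states, a case we treat in Section 5.3, and note that it transfers to $G'$. The transferred epistemic priors are

$$\tilde p(u)=e^{H[q(x|u)]},\qquad \tilde p(y)=e^{-H[q(x|y)]},\qquad \tilde p(yx)=e^{D[q(\theta|yx),\,q(\theta|x)]},$$

where $H$ is entropy and $D$ is Kullback-Leibler divergence. The free energy is

$$F_\beta[q]=E_q\Big[\log\frac{q}{p\,\hat p(y)\,\big(\tilde p(u)\tilde p(y)\tilde p(yx)\big)^\beta}\Big]=E_{q(u)}[G_\beta(u)]+D[q,p]. \tag{3}$$

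We write $F^*_\beta$ for its minimum over all $q$. Only posteriors supported on $\{w>0\}$ have finite free energy, and we consider no others.

Let $H(\cdot|\cdot)$ denote conditional entropy under $q$. The two epistemic terms of (2) average to $H(x|u)+H(\theta|x)-H(x\theta|y)$. The chain rule then gives

$$-F_\beta[q]=E_q[\log w]+(1-\beta)H(yx\theta u)+\beta\big[H(u|yx\theta)+H(y)+H(x|u)+H(\theta|x)\big]. \tag{4}$$

In (2), the beliefs $q(x|y)$, $q(\theta|yx)$ and $q(\theta|x)$ are shared by all policies. It is also common to condition them on $u$. The resulting *policy-conditioned* functional $F^c_\beta$ satisfies

$$-F^c_\beta[q]=E_q[\log w]+(1-\beta)H(yx\theta u)+\beta\big[H(yu)+H(x\theta|u)\big]. \tag{5}$$

## 3 Related Work

Lázaro-Gredilla et al. (2024) identified planning with a reweighting of entropy terms. Nuijten and Lukashchuk (2025) did the same for epistemic priors. Nuijten et al. (2026a) revised the priors and minimized the functional by gradient descent. Nuijten et al. (2026b) derived message passing with auxiliary channels for a version with per-step entropies, and left its convergence open. None of these works bounds the cost of globally minimizing a free energy with epistemic priors.

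More is known when parts of the posterior are frozen. Milosevic et al. (2026) fix the dynamics and the recognition density, and prove convergence for the resulting convex Markov decision process. Kouw (2026) pins the rollout to the model, obtains the curiosity weight as a Lagrange multiplier, and enumerates policies.

Finite-horizon planning is NP-complete without observations and PSPACE-complete with partial observations (Papadimitriou and Tsitsiklis, 1987). It is NEXP-complete for decentralized agents (Bernstein et al., 2002). Agarwal (2017) transferred PSPACE-hardness to the capacity of channels with feedback. The bounds above NP rely on feedback or on several agents, and (1) has neither. Kovačević et al. (2012) showed that minimum-entropy coupling of explicit distributions is NP-hard.

Our algorithm uses dual updates in the style of Blahut (1972) and Arimoto (1972), with channels as in Nuijten et al. (2026b). Its contraction estimate is a form of relative smoothness (Lu et al., 2018). The recursive sampling resembles that of Gore et al. (1997) for context-free languages.

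Our reductions use the arithmetizations of Shamir (1992), Shen (1992) and Babai et al. (1991), and the multilinearity test of Feige et al. (1996). They also use parallel repetition (Raz, 1998; Holenstein, 2009), the smoothing idea of Khot (2002), and an assignment gadget in the style of Lenstra et al. (1990). The step from PSPACE to NEXP parallels the step from no-signalling to classical two-prover games (Ito, 2010).

## 4 The Complexity of EFE-based Planning as Variational Inference

The problem $\mathrm{Plan}(\beta)$ takes as input a model, a rational number $c$, and a tolerance $\varepsilon>0$ with $\lceil1/\varepsilon\rceil$ written in unary. The task is to decide whether $F^*_\beta\le c$ or $F^*_\beta\ge c+\varepsilon$, given that one of the two holds.

**Theorem 1 (Curiosity Threshold Theorem).** *Fix a rational $\beta\ge0$.*

1. *If $\beta<1$, then $F_\beta$ has a unique minimizer $q^*$. For $0<\varepsilon\le1$, a randomized algorithm running in time $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ estimates $F^*_\beta$ within $\varepsilon$ with probability at least $1-\varepsilon$. It also returns a sample whose law is within $\varepsilon$ of $q^*$ in total variation.*
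2. *If $\beta=1$, then $\mathrm{Plan}(\beta)$ is PSPACE-complete.*
3. *If $\beta>1$, then $\mathrm{Plan}(\beta)$ is NEXP-complete.*

*In cases 2 and 3, hardness holds for models without $\theta$ and with $\varepsilon=N^{1-\zeta}$, for every fixed $\zeta>0$. The reductions can also be given a binary first action, such that every $q$ with $F_\beta[q]\le F^*_\beta+N^{1-\zeta}$ puts probability at least $0.9$ on the action that encodes the answer.*

*Proof.* Appendix A proves the upper bounds and Appendix B the lower bounds. ∎

By the time hierarchy theorem, case 3 rules out every deterministic algorithm with running time $2^{N^{o(1)}}$. This needs no unproved assumption.

The location of the threshold does not depend on how the beliefs in (2) are conditioned.

**Theorem 2.** *For the policy-conditioned functional $F^c_\beta$, case 1 of Theorem 1 holds unchanged, and the problem at $\beta=1$ is in PSPACE. For every rational $\beta>1$ the problem is NEXP-complete, already with one available action, uniform preferences and inverse-polynomial $\varepsilon$.*

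*Proof.* See Appendices A and C. ∎

## 5 Discussion

### 5.1 Interpretation of the Threshold

By (4), the free energy is strictly convex for $\beta<1$ and convex for $\beta=1$. Above one, convexity can fail.

A one-step example shows why. Let $x$ be uniform on $d$ values, and let preferences be uniform on $d$ observations. A perfect sensor gives $F^*_\beta=(1-\beta)\log d$. A sensor that emits uniform noise gives

$$F_\beta[q]=\log d+D[q(x),\mathrm{unif}]+D[q(y),\mathrm{unif}]+(1-\beta)I(x;y),$$

where $I$ is mutual information under $q$. For $\beta\le1$ the minimum is $\log d$, so the perfect sensor is favored by exactly $\beta\log d$. The tractable regime therefore does seek information.

For $\beta>1$, an imagined correlation between $x$ and $y$ earns more salience than it costs in complexity. The minimizer must then select one of many deterministic relations between states and observations, which is a combinatorial problem.

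### 5.2 The Price of the Variational Formulation

Classical EFE planning scores each policy under the predictive model:

$$G^p_\beta(u)=E_{p(yx\theta|u)}\Big[-\log\hat p(y)-\beta\log\frac{p(y|x\theta)}{p(y|u)}\Big].$$

A reachability test decides whether this is infinite. Otherwise the integrand is bounded by $\mathrm{poly}(N)$ and is computed by the forward algorithm. Sampling then estimates $G^p_\beta(u)$ within $\varepsilon$ in polynomial time. A good policy is thus a short witness that can be checked by a randomized verifier, so the classical gap problem is in MA for every $\beta$.

Hence, unless $\mathrm{PSPACE}=\mathrm{MA}$, minimizing (3) at $\beta=1$ is harder than the search it replaces. The cause is the shared belief $q(x|y)$, which makes the cost of each policy depend on the weights of all others. The reduction in Appendix B.2 works even if $q(yx|u)$ is pinned to the model. It therefore also shows that maximizing the entropy of the observation sequence over randomized open-loop policies is PSPACE-hard.

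### 5.3 On Preferences over States

For the risk, ambiguity and novelty form $G$ of De Vries et al. (2025), the last two terms combine into $H(y|x\theta)$, as Nuijten and Lukashchuk (2025) observed. This cancels the entropy of $y$ in the complexity term. It is then optimal to set $y$ to a mode of $p(y|x\theta)$. Optimizing over $q(\theta|xu)$, $q(x|u)$ and $q(u)$ in turn gives

$$q^*(u)\propto p(u)\Big(\sum_x\sqrt{p(x|u)\,\hat p(x)\,m(x)}\Big)^2,\qquad m(x)=\sum_\theta p(\theta)\max_y p(y|x\theta).$$

This posterior makes no distinction between a sensor that reports $\theta$ and a sensor that reports a constant. For that reason we study $G'$.

Nuijten et al. (2026a,b) restore novelty by using $H(y|x\theta)$ as the ambiguity term. This makes the problem hard in a single step. Take $T=1$, one state, one action, and a likelihood that is uniform on $J$ symbols. Up to a constant, their objective is

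$$D[q(\theta),p(\theta)]+D[q(y),\mathrm{unif}]+H(y|\theta).$$

Its minimum is zero exactly when the numbers $p(\theta)$ split into $J$ groups of equal sum. This contains 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). By (14) in Appendix D, the minimum is at least inverse-polynomial when no such split exists. Unless P = NP, no message schedule finds the global minimum of this objective in polynomial time.

### 5.4 Toward Scalable Active Inference

Theorem 1 suggests a design rule: keep the epistemic weight strictly below the complexity weight. The following procedure then has a global guarantee.

**Algorithm 1.**

1. Split the horizon into halves recursively.
2. For each interval and each pair of boundary values, keep a sampler and a lower bound on the free energy.
3. Join two halves by mixing over the value at which they meet. This loses $O(\log N)$ nats.
4. Recover the loss by a constant number of channel updates, implemented by rejection sampling.
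5. At the root, continue the updates until the required accuracy is reached.

The last stage can be interrupted. With high probability, every update leaves a valid lower bound on $F^*_\beta$ and a sampler with a known error bound.

### 5.5 Limitations

The results are worst-case statements. They concern entropies of whole trajectories and unrestricted posteriors. A Markov posterior or a sum of per-step entropies defines a different problem, for which we show only the NP-hardness in Section 5.3.

Algorithm 1 has not been implemented, and its exponent grows as $\beta$ approaches one. We do not know whether polynomial time is possible for $\beta<1$. For $F^c_\beta$ at exactly $\beta=1$, we prove no lower bound.

## 6 Conclusions

We have classified the cost of EFE-based planning as variational inference for every curiosity weight. The problem has a quasi-polynomial algorithm while complexity outweighs curiosity. It is PSPACE-complete when the two have equal weight, as they do in active inference, and NEXP-complete beyond that. A scalable method with worst-case guarantees must therefore lower the weight, alter the objective or the variational family, or restrict the models. Any fixed reduction of the weight is enough for quasi-polynomial time.

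## Appendix A. Proof of the Main Theorem: Upper Bounds

Copy $\theta$ to every time step, and call $y,x,\theta,u$ the four *streams*. Let $z_k$ collect their values at step $k$. It takes at most $d=\mathrm{poly}(N)$ values. After adding a step with a single value at each end, we have $w(z)=\prod_kw_k(z_{k-1},z_k)$.

For $\beta<1$, both (4) and (5) have the form

$$\Phi[q]=E_q[\log w]+c_0H(z)+\sum_{j\ge1}c_jH(A_j|B_j).$$

Here $c_0=1-\beta>0$, each $c_j\ge0$, and $A_j,B_j$ are disjoint sets of streams. The functional $\Phi$ is strictly concave, so its maximizer $q^*$ is unique. Put $\Phi^*=\Phi[q^*]$, $\kappa=\sum_{j\ge0}c_j$ and $\lambda=c_0/\kappa$. Below, sums and products over $j$ start at $j=1$.

### A.1 Certificates

A *channel* is a nonnegative function $\nu_j(z_{A_j}|z_{B_j})$ whose sum over $z_{A_j}$ is at most one. A *certificate* consists of a distribution $\pi$, channels $\nu=(\nu_j)$ and a number $V$ such that

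$$w\le e^V\pi^{c_0}\prod_j\nu_j^{c_j}\quad\text{pointwise.} \tag{6}$$

Its *gap* is $V-\Phi^*$. Define

$$U(\nu)=c_0\log\sum_z\Big(\frac w{\prod_j\nu_j^{c_j}}\Big)^{1/c_0}=\max_q\Big\{E_q[\log w]+c_0H(z)-\sum_jc_jE_q[\log\nu_j]\Big\}. \tag{7}$$

The sum runs over the support of $w$, and the equality is the Gibbs variational principle. Normalizing the summands gives a distribution $\pi_\nu$ for which $(\pi_\nu,\nu,U(\nu))$ is a certificate.

**Lemma 1.** *Let $(\pi,\nu,V)$ be a certificate.*

*(a) Every $q$ satisfies $\Phi[q]\le V-c_0D[q,\pi]$. In particular, $U(\nu)\ge\Phi^*$.*

*(b) If $\nu_j'\ge e^{-\delta}\,\nu_j^{1-\lambda}\,\pi(z_{A_j}|z_{B_j})^\lambda$ for all $j$, then $U(\nu')\le(1-\lambda)V+\lambda\Phi^*+\kappa\delta$.*

*Proof.* Take logarithms in (6) and average over $q$. This bounds the braces in (7) by $V-c_0D[q,\pi]$. Since $H(A_j|B_j)\le-E_q[\log\nu_j]$, part (a) follows.

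For (b), evaluate the braces at the channels $\pi(z_{A_j}|z_{B_j})$. The result is $\Phi[q]$ plus a sum of conditional divergences with weights $c_j$. Each divergence is at most $D[q,\pi]$. The braces are affine in $\log\nu$, so at $\nu'$ they are at most

$$(1-\lambda)\big(V-c_0D[q,\pi]\big)+\lambda\big(\Phi^*+(\kappa-c_0)D[q,\pi]\big)+\kappa\delta.$$

The divergences cancel, because $(1-\lambda)c_0=\lambda(\kappa-c_0)$. ∎

### A.2 Refining a Certificate by Sampling

We have *$\xi$-access* to a strictly positive $\pi$ if, for every set $S$ of streams and every value $z_S$, we have:

- a table entry $\hat\pi(z_S)$ within a factor $e^{\pm\xi}$ of the marginal $\pi(z_S)$;
- a sampler whose law is pointwise within a factor $e^{\pm\xi}$ of $\pi(\cdot|z_S)$.

Channels are stored as tables too. All tables are exponentially large, and their entries will be computed only on demand.

**Lemma 2.** *Let $0<10\xi\le\delta\le1/2$. From a strictly positive certificate with gap $g\le L$ and $\xi$-access, one can construct a strictly positive certificate with gap at most $(1-\lambda)g+4\kappa\delta$ and $5\xi$-access. Each new table entry or sample needs $\mathrm{poly}(e^L,1/\xi,\log(1/\chi))$ queries to the old certificate, and fails with probability at most $\chi$.*

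*Proof.* Set

$$\nu_j'=\frac1{1+\delta}\Big[\nu_j^{1-\lambda}\Big(e^{-2\xi}\frac{\hat\pi(z_{A_j\cup B_j})}{\hat\pi(z_{B_j})}\Big)^{\lambda}+\delta\nu_j\Big].$$

This is a channel by the arithmetic-geometric mean inequality, and $\nu_j'\ge\delta\nu_j/2$. It satisfies the hypothesis of Lemma 1(b) with $2\delta$ in place of $\delta$. Next define

$$t_0=\frac1\pi\Big(\frac{w\,e^{-V}}{\prod_j(\nu_j')^{c_j}}\Big)^{1/c_0},\qquad t=\frac{\pi}{\hat\pi}\,t_0+\delta e^{-L/c_0}.$$

The function $t$ can be computed from the tables. By (6), $t_0\le(2/\delta)^{\kappa/c_0}$. Hence $t$ lies between known positive bounds whose ratio is $\mathrm{poly}(e^L,1/\delta)$. By Lemma 1(a),

$$E_\pi[t_0]=e^{(U(\nu')-V)/c_0}\ge e^{-L/c_0}.$$

It follows that $Z=E_\pi[t]$ satisfies $Z\le e^{\xi+\delta}E_\pi[t_0]$.

Let $\pi'=\pi t/Z$. Rejection sampling from the old samplers gives samplers for $\pi'(\cdot|z_S)$ with error $2\xi$. By Hoeffding's inequality, empirical means estimate each $E_\pi[t|z_S]$ within $e^{\pm2\xi}$. The case $S=\emptyset$ gives an estimate $\hat Z$. Since $\pi'(z_S)=\pi(z_S)E_\pi[t|z_S]/Z$, we obtain table entries with error $5\xi$. The bounds on $t$ give the stated query cost.

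Finally, put $V'=V+c_0(\log\hat Z+3\xi)$. Since $\pi t_0\le e^\xi Z\pi'$, the triple $(\pi',\nu',V')$ satisfies (6). Moreover $V'\le U(\nu')+c_0(\delta+6\xi)$. Lemma 1(b) now gives the bound on the gap. ∎

### A.3 The Algorithm for $\beta<1$

Put $\varepsilon'=c_0\varepsilon^2$, $\delta=\lambda\varepsilon'/(8\kappa)$ and $L_0=\kappa\log d+1$. By Lemma 2, $R$ refinements turn a gap $g$ into a gap of at most $(1-\lambda)^Rg+\varepsilon'/2$.

Split the time axis by a balanced binary tree. For an interval $[a,b]$ of the tree and boundary values $s,s'$, consider the subproblem on $z_a,\dots,z_b$ with weight

$$1[z_b=s']\prod_{k=a}^bw_k(z_{k-1},z_k),\qquad z_{a-1}=s.$$

Discard the subproblems whose weight vanishes identically. We build a certificate with gap at most $L_0$ for each of the others.

*Single steps.* The weight is supported on one point. Uniform $\pi$ and uniform channels give a certificate with gap at most $\kappa\log d$, with exact access.

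*Joining two halves.* For each feasible value at the junction, take the product of the two certificates. Average these products uniformly, separately for $\pi$ and for each $\nu_j$. Then (6) holds with

$$V=\max(V_{\rm left}+V_{\rm right})+\kappa\log d,$$

where the maximum is over junction values. Product posteriors show that $\Phi^*\ge\max(\Phi^*_{\rm left}+\Phi^*_{\rm right})$. The gap is therefore at most $3L_0$.

Marginals of the mixture are averages of products of marginals. To sample given $z_S$, choose a junction value in proportion to its estimated marginal, then sample both halves. This turns $\xi$-access into $6\xi$-access. A constant number of refinements, with $(1-\lambda)^R\le1/6$ and $L=4L_0$, brings the gap back to $L_0$.

*The root.* A further $O(\log(L_0/\varepsilon))$ refinements reduce the gap to $\varepsilon'$. Then $-V$ is within $\varepsilon$ of the minimum free energy. Lemma 1(a) gives $D[q^*,\pi]\le\varepsilon^2$, so $\pi$ is within $\varepsilon$ of $q^*$ in total variation.

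*Cost.* The construction has depth $h=O(\log(N/\varepsilon))$, and each level multiplies the access error by at most six. Starting from $\xi=6^{-h}\delta/10$ keeps Lemma 2 applicable throughout. Both $1/\xi$ and $e^L$ are $\mathrm{poly}(N/\varepsilon)$.

Imagine filling all tables from the bottom up, with fresh randomness for each entry. This involves $\exp(\mathrm{poly}(N/\varepsilon))$ entries and sampler calls. A choice of $\chi$ with $\log(1/\chi)=\mathrm{poly}(N/\varepsilon)$ makes the total failure probability at most $\varepsilon$.

The actual algorithm computes an entry when it is first requested and then stores it. Its output has the same law. Each query triggers $\mathrm{poly}(N/\varepsilon)$ queries one level down, so the running time is $(N/\varepsilon)^{O(h)}$. Logarithms stored with polynomially many bits suffice: round channels down and $V$ up, and absorb the errors in $\delta$ and $\xi$. Rescaling $\varepsilon$ proves case 1 for both functionals. ∎

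### A.4 Membership for $\beta\ge1$

*The case $\beta=1$.* Uniformly in $q$, we have $|F_1-F_\beta|=O((1-\beta)T\log d)$, and likewise for $F^c$. It therefore suffices to treat a value of $\beta$ with $c_0=1/\mathrm{poly}(N/\varepsilon)$.

Start from uniform channels, for which $U(\nu)-\Phi^*=O(T\log d)$. Iterate

$$\nu_j\leftarrow\nu_j^{1-\lambda}\,\pi_\nu(z_{A_j}|z_{B_j})^\lambda .$$

By Lemma 1(b), polynomially many rounds bring $U(\nu)$ within $\varepsilon/4$ of $\Phi^*$.

On the support of $w$, each value $\log\nu_j$ is computed from the previous round by sums over $z$. A round magnifies the size of these logarithms, and any error in them, by at most a polynomial factor. Polynomially many bits therefore suffice, and depth-first evaluation uses polynomial space.

*The case $\beta>1$.* Guess a table for $q$ with $\mathrm{poly}(N/\varepsilon)$ bits per entry, and evaluate the functional in exponential time. Rounding a minimizer to this precision changes the value by less than $\varepsilon/4$, by continuity of entropy. So the problem is in NEXP. ∎

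## Appendix B. Proof of the Main Theorem: Lower Bounds

In this appendix and the next, "poly" refers to the size of the formula being reduced. The variables $\theta$ and $x_0$ take a single value. Real thresholds are replaced by rational approximations, at the cost of a constant factor in the gap.

### B.1 Rule Systems

Let $\mathbb F$ be a prime field of size $Q$, and let $n\ge3$. A *rule system* constrains unknown functions $f_i:\mathbb F^n\to\mathbb F$. A rule $\rho$ consists of:

- a set $S_\rho$ of three coordinates;
- a set $I_\rho$ of four function indices;
- a nonempty list of *labels* $g=(g_i)_{i\in I_\rho}$, where each $g_i$ is a table $\mathbb F^{S_\rho}\to\mathbb F$.

Rules with fewer functions are padded with extra functions that are required to vanish. We write $g_i(r)$ for $g_i(r_{S_\rho})$.

A *block* of $\rho$ is a subset of $\mathbb F^n$ obtained by fixing the coordinates outside $S_\rho$. The block containing $r$ is $B(r)$. The functions satisfy $\rho$ on a block if their restriction to it is a label. A *solution* satisfies all rules on all blocks.

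A *pseudo-solution with defect $\eta$* consists of nonnegative weights $m_i(r,s)$ and $m_\rho(B,g)$ such that

$$E_r\Big|\sum_sm_i(r,s)-1\Big|\le\eta,\qquad E_r\sum_s\Big|m_i(r,s)-\sum_{g:\,g_i(r)=s}m_\rho(B(r),g)\Big|\le\eta \tag{8}$$

for all $i$ and all $\rho$ with $i\in I_\rho$. Here $r$ is uniform on $\mathbb F^n$ and $s$ ranges over $\mathbb F$.

A *chain* is a sequence $f_0,\dots,f_L$ in which $f_{l-1}$ and $f_l$ are linked by a rule with labels $(g,\Lambda_lg)$. Here $g$ runs over the at most $Q^{64}$ polynomials of individual degree at most three in the rule's coordinates, and $\Lambda_l$ is a fixed operation on tables. An example is the linearization

$$\mathcal L_kg=(1-r_k)\,g|_{r_k=0}+r_k\,g|_{r_k=1}.$$

**Lemma 3.** *Let $f_0^*,\dots,f_L^*$ satisfy the rules of a chain, and let $Q\ge18L$. For a pseudo-solution with defect $\eta$, put $e_l=E_r\sum_{s\ne f_l^*(r)}m_l(r,s)$. Then $e_L\le2e_0+4L\eta$.*

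*Proof.* Let $b$ be the average over blocks of the weight that the $l$-th rule gives to labels other than the restriction of $f^*$. The first table of such a label differs from $f^*_{l-1}$ on at least a fraction $1-9/Q$ of the block, by the Schwartz-Zippel lemma. So (8) gives $(1-9/Q)\,b\le e_{l-1}+\eta$ and $e_l\le b+\eta$. Iterate, and use $(1-9/Q)^{-L}\le2$. ∎

The next lemma is a version of the multilinearity test of Feige et al. (1996). Fix a set $\mathcal D$ of coordinates and a function $h:\mathbb F^n\to\mathbb F$. Call a line in direction $k$ *good* if $h$ is affine on it, and constant on it when $k\notin\mathcal D$. Let $\Delta(h)$ be the sum over directions of the fraction of lines that are not good.

**Lemma 4.** *If $Q\ge4n$ and $\Delta(h)\le(1-1/Q)^n/18$, then $h$ agrees outside a fraction $4\Delta(h)$ of points with a multilinear polynomial in the coordinates $\mathcal D$.*

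*Proof.* We use induction on $n$, the case $n=0$ being trivial. The average of $\Delta$ over the slices $r_n=\text{const}$ is at most $\Delta(h)$. So at least two slices satisfy the hypothesis for $n-1$. Each is within distance $4/18$ of a polynomial of the required kind.

If $n\in\mathcal D$, let $h^*$ interpolate these two polynomials affinely in $r_n$. Otherwise let $h^*$ be the first of them. On a good line in direction $n$ where $h$ matches both polynomials, we have $h=h^*$. The distance $e$ between $h$ and $h^*$ is therefore at most $8/18+1/18=1/2$.

On a good line in any direction, $h-h^*$ is affine. The indicator of $h\ne h^*$ then has mean $0$, $1$ or $1-1/Q$ on that line, so its variance there is at most its mean divided by $Q$. The Efron-Stein inequality gives $e(1-e)\le\Delta(h)+ne/Q$. Hence $e\le4\Delta(h)$. ∎

We reduce from two problems. Truth of quantified Boolean formulas (QBF) is PSPACE-complete. A dependency-quantified formula (DQBF) asks for Boolean functions $s_j(z_{\mathcal D_j})$ such that a 3-CNF $\varphi(z,s)$ holds for all $z\in\{0,1\}^n$. Its truth is NEXP-complete (Peterson et al., 2001).

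**Lemma 5.** *From a QBF or a DQBF one can construct in polynomial time a rule system with $Q\le\mathrm{poly}$, and a number $\eta\ge1/\mathrm{poly}$, with the following properties. If the formula is true, the system has a solution. If it is false, then:*

*(a) for a QBF, there is no pseudo-solution with defect $\eta$;*

*(b) for a DQBF, every choice of functions violates some rule on more than a fraction $\eta$ of its blocks.*

*Proof.* (a) Let the formula have $n$ variables and a 3-CNF matrix. Form a chain starting from $f_0^*=1$. First multiply by the multilinear indicator of each clause. Then eliminate the variables from the inside out, using $g|_0\,g|_1$ for $\forall$ and $1-(1-g|_0)(1-g|_1)$ for $\exists$. After each operation apply $\mathcal L_1,\dots,\mathcal L_n$. Individual degrees never exceed two, and the last function $f_L^*$ is the truth value of the formula.

Take $Q\ge18L$ and add the rules $f_0\equiv1$ and $f_L\equiv1$. A true formula gives a solution. For a false formula, (8) gives $e_0\le\eta$ and $e_L\ge1-2\eta$. This contradicts Lemma 3 when $\eta=1/(4L+5)$.

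(b) Take $Q\ge18n$ and $\eta=1/(100n)$. Introduce a function $h_j$ for each $s_j$. For each $j$ and $k$, add a rule with $k\in S_\rho$ that requires $h_j$ to be multilinear in $S_\rho\cap\mathcal D_j$ and constant in the rest of $S_\rho$.

Write literals as $r_k$, $1-r_k$, $h_j$ or $1-h_j$. For each clause $C$, add a rule stating

$$f_{C,0}=\prod_{\text{literals of }C}(1-\text{literal}).$$

Its coordinates include the universal variables of $C$, and its labels use multilinear tables for the $h_j$. Append the chain $\mathcal L_1,\dots,\mathcal L_n$ and the rule $f_{C,n}\equiv0$. For a true formula, the multilinear extensions of the $s_j$ give a solution.

Conversely, suppose that each rule is violated on at most a fraction $\eta$ of its blocks. By Lemma 4, each $h_j$ is within $4n\eta$ of a multilinear $h_j^*$ in the coordinates $\mathcal D_j$. Define $f^*_{C,l}$ from these polynomials. The given functions form a pseudo-solution with defect $\eta$, and each chain has $e_0\le(12n+1)\eta$.

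By Lemma 3 and the final rule, $f^*_{C,n}$ vanishes on at least a fraction $1-31n\eta>n/Q$ of points. It is multilinear, so it is zero. Thus $f^*_{C,0}$ vanishes on $\{0,1\}^n$, and at each such point some literal of $C$ equals one. Setting $s_j=1$ exactly where $h_j^*=1$ satisfies the formula. ∎

### B.2 The Case $\beta=1$

We first turn a rule system into a tiling problem. A *cell* is a pair (header, $r$) with $r\in\mathbb F^n$. A header is either a function index $i$ or a triple $(\rho,i,s)$ with $i\in I_\rho$ and $s\in\mathbb F$. Let $\mathcal Y$ be the set of cells. There are two sorts of *tiles*:

- tile $(i,r,s)$ contains $(i,r)$ and all cells $((\rho,i,s'),r)$ with $s'\ne s$;
- tile $(\rho,B,g)$ contains the cells $((\rho,i,g_i(r)),r)$ for $i\in I_\rho$ and $r\in B$.

The tiles of a solution partition $\mathcal Y$. For weights $m\ge0$ on tiles, the *load* of a cell is the total weight of the tiles containing it. The difference inside the second condition of (8) is the load of $(i,r)$ minus the load of $((\rho,i,s),r)$. Therefore

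$$\sum_{\text{cells}}|\text{load}-1|\le\eta\,Q^{n-1}\quad\Longrightarrow\quad m\text{ is a pseudo-solution with defect }\eta. \tag{9}$$

A tile is specified by a *type*, which has a set $S$ of three coordinates, together with the values of the other $n-3$ coordinates. The type is $(i,r_1,r_2,r_3,s)$ with $S=\{1,2,3\}$, or $(\rho,g)$ with $S=S_\rho$. There are polynomially many types. Within a tile, a cell is specified by its *position*, namely its header and its coordinates in $S$.

*The model.* Take the system of Lemma 5(a). The horizon is $n+1$. The action $u_1$ is a type, and $u_{k+1}\in\mathbb F$ gives coordinate $k$, so that $u$ names a tile. The state $x_1$ holds the type and a uniformly random position. The state $x_{k+1}$ holds $x_1$ and $u_{k+1}$. The observations spell out the selected cell, first its header and then its coordinates. Action priors and preferences are uniform.

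Since $x$ determines $u$ and $y$, equation (4) becomes

$$F_1[q]=c_\star+E_{q(u)}D[q(x|u),p(x|u)]+D[q(y),\hat p(y)],$$

where $c_\star$ is the logarithm of the number of policies.

Suppose the formula is true. Choose each tile of a solution with probability proportional to its size, and take $q(x|u)=p(x|u)$. Both divergences vanish, so $F_1^*=c_\star$.

Conversely, suppose $F_1[q]\le c_\star+\gamma$. By Pinsker's inequality, $\sum_uq(u)p(y|u)$ is within $2\sqrt{2\gamma}$ of uniform in $\ell_1$. Give each tile the weight $|\mathcal Y|\,q(\text{tile})/|\text{tile}|$. Then $\sum|\text{load}-1|\le2|\mathcal Y|\sqrt{2\gamma}$. Since $|\mathcal Y|\le\mathrm{poly}\cdot Q^n$, implication (9) and Lemma 5(a) force $\gamma\ge1/\mathrm{poly}$ for a false formula.

*Amplification.* Run $K$ independent copies in sequence. At $\beta=1$ all entropies in (4) have nonnegative coefficients. Conditional entropy is subadditive over the copies, with equality for product posteriors. So $F_1^*$ is multiplied by exactly $K$. The gap becomes $K/\mathrm{poly}$, while $N\le K\cdot\mathrm{poly}$. A sufficiently large polynomial $K$ makes the gap exceed any fixed multiple of $N^{1-\zeta}$. ∎

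### B.3 The Case $\beta>1$

The joint entropy in (4) now has a negative coefficient, so the subadditivity argument fails. We bound the free energy by the value of a repeated game instead.

*The game.* Take the system of Lemma 5(b). The first player receives a uniform pair $v=(\rho,r)$. She answers $a=(g,(s_i)_{i\in I_\rho})$, a label and four field elements. The second player receives a question $y$ and must give the reply $b$ prescribed by $a$.

| Question $y$ | Number | Prescribed reply $b$ |
|---|---|---|
| (point, $i$, $r$), with $i\in I_\rho$ | 4 | $s_i$ |
| (block, $\rho$, $B(r)$) | 1 | $g$ |
| (check, $\rho$, $r$) | 1 | $a$ |
| (copy, tag, $\rho$, $r$) | $R-6$ | $a$ |

Given $v$, the $R$ questions are equally likely. On a check question the players also lose unless $s_i=g_i(r)$ for all $i\in I_\rho$. Put $\mu=6/R$, to be chosen below. The *base game* uses only the first six questions.

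Suppose the formula is false. The second player's point replies define functions that violate some rule on more than a fraction $\eta$ of its blocks. Each violated block contains a point $r$ at which no answer $a$ passes all six questions. The base game thus has value at most $1-1/\mathrm{poly}$. By parallel repetition (Appendix D), $k$ copies have value at most $e^{-\gamma k}$, where $1/\mathrm{poly}\le\gamma\le1$ and $\gamma$ does not depend on $\mu$.

In $K$ copies of the full game, condition on the set $J$ of base questions and on all questions outside $J$. The value is then at most

$$E\big[e^{-\gamma|J|}\big]\le e^{-\mu\gamma K/2}. \tag{10}$$

*The model.* For one copy, let $u_1=(\rho,a)$ and $u_{k+1}=r_k$, with uniform priors. The state $x_1$ holds the header of a random question (everything except its coordinates) and the prescribed reply. The observation $y_1$ is that header.

The state $x_{k+1}$ holds $x_1$ and the next observation. This observation is $r_k$, except that it is blank when the question is a block and $k\in S_\rho$. For a check question the state also retains the coordinates in $S_\rho$.

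A final step emits "fail" if a check fails and "pass" otherwise. The preference for "fail" is zero, and preferences at the other steps are uniform. We run $K$ independent copies in sequence, and $v,a,y,b$ now denote $K$-tuples.

The weight $w$ is constant on its support, and there $x$ corresponds bijectively to $(y,b)$. By (3), for an explicit constant $c_\star$,

$$c_\star-F_\beta[q]=H(a|v)-D[q(v),\mathrm{unif}]-(1+\beta)\,E_{q(u)}D[q(y|u),P(y|v)]-\beta H(b|y),$$

where $P$ is the law of the questions. If the formula is true, honest play makes all four terms zero. So $F_\beta^*\le c_\star$.

Now let the formula be false, and let $q$ be arbitrary. Let $\sigma(v,a,y)$ be the value of $q(b|y)$ at the prescribed reply, or zero if a check fails. Where $q(y)=0$, take any distribution for $q(b|y)$. Apply the Gibbs principle first to $q(y|u)$ and then to $q(u)$. This gives

$$c_\star-F_\beta[q]\le\log E_v\sum_a\Big(E_{y|v}\,\sigma^{\beta/(1+\beta)}\Big)^{1+\beta}, \tag{11}$$

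with expectations under the game. Put $\tau=\min(1,(\beta-1)/2)$ and $\beta'=\beta-\tau$. The exponents $\alpha=1+1/\beta'$ and $\alpha'=1+\beta'$ are conjugate, and $\alpha<2<\alpha'$. By Hölder's inequality,

$$\Big(E_{y|v}\,\sigma^{\beta/(1+\beta)}\Big)^{1+\beta}\le\Big(E_{y|v}\,\sigma^{1/\alpha}\Big)^{\alpha'}\big(E_{y|v}\,\sigma\big)^\tau. \tag{12}$$

**Lemma 6.** *Let $A$ bound the number of answers in one copy, let $C=(1+A)^{\alpha'}$, and let $\mu\le1/2$. Then for every $v$,*

$$\sum_a\big(E_{y|v}\,\sigma^{1/\alpha}\big)^{\alpha'}\le\Big(1+\frac{\mu^2C^2}{2\tau}\Big)^K.$$

*Proof.* Ignoring failed checks only increases $\sigma$. For one copy define

$$(M_v\phi)(a)=E_{y|v}\,\phi(y,b(v,a,y)).$$

Norms use $P(\cdot|v)$ on $y$ and counting measure on $a$ and $b$. In $K$ copies, the function $q(b|y)^{1/\alpha}$ has $\alpha$-norm one. Norms from $L^\alpha$ to $L^{\alpha'}$ are multiplicative under tensor products (Appendix D). It therefore suffices to bound the norm of a single $M_v$. We bound its adjoint, which also maps $L^\alpha$ to $L^{\alpha'}$.

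The adjoint sums a function $\psi(a)\ge0$ over the answers with a given reply. A copy question has reply $a$, so

$$\|M_v^*\psi\|_{\alpha'}^{\alpha'}\le(1-\mu)\|\psi\|_{\alpha'}^{\alpha'}+\mu\|\psi\|_1^{\alpha'}.$$

Let $\|\psi\|_\alpha=1$, and write $\max_a\psi(a)^\alpha=1-t$. Since $\alpha'=\alpha\beta'$ and $\beta'-1\ge\tau$,

$$\|\psi\|_{\alpha'}^{\alpha'}\le(1-t)^{\beta'-1}\le1-\tau t.$$

Every entry but the largest is at most $t^{1/\alpha}\le\sqrt t$. By convexity in $\sqrt t$, we get $\|\psi\|_1^{\alpha'}\le(1+A\sqrt t)^{\alpha'}\le1+C\sqrt t$. The total is at most

$$1-\tau t/2+\mu C\sqrt t\le1+\mu^2C^2/(2\tau).\qquad∎$$

The quantity $E_v\max_aE_{y|v}\,\sigma$ is a winning probability in the repeated game, with the second player sampling from $q(b|y)$. So it is bounded by (10). Combining (10) to (12) with Lemma 6 and Jensen's inequality gives

$$c_\star-F_\beta[q]\le K\Big(\frac{\mu^2C^2}{2\tau}-\frac{\tau\mu\gamma}2\Big).$$

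Choose a polynomial $R$ such that $\mu\le\tau^2\gamma/(2C^2)$. Then $F_\beta^*\ge c_\star+K\tau\mu\gamma/4$. The gap is again $K/\mathrm{poly}$, and we choose $K$ as in B.2. ∎

### B.4 The First Action

In both reductions, $F_\beta^*\le c_\star$ for a true formula and $F_\beta^*\ge c_\star+\Gamma$ for a false one. Prepend a binary action that is recorded in both the state and the observation. One value enters the model above. The other enters a branch that ignores all actions and emits a fixed sequence $y^\circ$ of positive preference. That branch has minimum free energy $-\log\hat p(y^\circ)$.

Up to a constant, the total free energy is the divergence of the new action from its prior plus the average free energy of the branches. Set the prior log-odds of the first branch within one of $c_\star+\Gamma/2+\log\hat p(y^\circ)$. The branch that disagrees with the truth value then costs at least $\Gamma/2-1$ more than the other.

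A posterior that gives this branch probability above $0.1$ exceeds the minimum by at least $\Gamma/20-1$. The new prior needs only $K\cdot\mathrm{poly}$ bits, so we can arrange $\Gamma\ge100N^{1-\zeta}$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Only the lower bound for $\beta>1$ remains. Take the system of Lemma 5(b) and its tiles from B.2. Call $(i,r)$ and $(\rho,B)$ *sites*. All tiles of a site have the same size. These sizes, summed over sites, total $|\mathcal Y|$.

*An assignment problem.* Bins are named by words (header, $r$). Items have weights and lists of permitted bins.

- Each cell is a bin of capacity one.
- Each tile is a bin whose capacity is its size. Its name is its type followed by its coordinates, with zeros on $S$.
- Each site has a *heavy* item, which may go to any of its tiles. Its weight is their common size.
- Each tile is joined to each of its cells by a path of new bins of capacity one. The path changes the header to (type, position), then changes the coordinates in $S$ one at a time where needed, and then changes the header to that of the cell.
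- Each edge of a path has a *light* item of weight one, which may go to either endpoint.

The total weight equals the total capacity. Let $W$ be the largest capacity plus one. Give each bin an immovable item that raises its capacity to $W$. The permitted bins of any item differ in at most one letter.

A solution of the rule system gives an exactly balanced assignment. Heavy items go to the tiles of the solution. Light items move away from these tiles and toward all other tiles.

Conversely, consider an assignment with imbalance $\mathcal E=\sum_{\rm bins}|\text{weight}-W|$. Select the tiles that hold heavy items. If a tile bin and the interior of one of its paths are balanced, that path delivers an item to its cell exactly when the tile is selected. An unbalanced bin spoils at most $W$ paths. The selected tiles therefore satisfy $\sum_{\rm cells}|\text{load}-1|\le W\mathcal E$.

The selected point tiles define functions $f_i$. On a block where these violate a rule, the selected label disagrees with them at one of $4Q^3$ places. By (9) and Lemma 5(b), a false formula forces $\mathcal E\ge Q^n/\mathrm{poly}$.

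*The model.* An item is specified by one of polynomially many kinds and by $n-3$ free coordinates. The state $x_1$ is a kind, drawn in proportion to its weight times its number of permitted bins. Later states retain the kind and draw the free coordinates uniformly. Thus state trajectories correspond bijectively to items.

The observations spell a uniformly random permitted bin. Only one letter is random, so the likelihood factorizes as in (1). There is one action, and preferences are uniform.

On its support, $w$ is proportional to the weight of the item. Let $\omega(x)$ be the normalized weight, and let unif be uniform on the bins. For an explicit constant $c_\star$, equation (5) becomes

$$F_\beta^c[q]=c_\star+D[q(x),\omega]+\beta D[q(y),\mathrm{unif}]+(\beta-1)H(y|x). \tag{13}$$

A balanced assignment attains $c_\star$. If (13) is at most $c_\star+\gamma$ with $\gamma\le1$, then (14) gives an assignment with $\mathcal E=O(\sqrt\gamma)\cdot W\cdot\#\text{bins}$. There are at most $\mathrm{poly}\cdot Q^n$ bins. So $\gamma\ge1/\mathrm{poly}$ for a false formula. ∎

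## Appendix D. Entropy, Divergence and Cited Inequalities

**Gibbs variational principle.** For $f\ge0$, we have $\max_q\{E_q[\log f]+H[q]\}=\log\sum_zf(z)$.

**Pinsker's inequality.** For distributions $q$ and $p$, we have $\|q-p\|_1\le\sqrt{2D[q,p]}$.

**Rounding.** Suppose that $D[q(x),\omega]$, $D[q(y),\mathrm{unif}]$ and $H(y|x)$ are all at most $\gamma$. Let $\phi(x)$ be a mode of $q(y|x)$. Since $1-\max_yq(y|x)\le H[q(y|x)]$, the event $y\ne\phi(x)$ has probability at most $\gamma$. Two applications of Pinsker's inequality show that the image of $\omega$ under $\phi$ satisfies

$$\|\phi(\omega)-\mathrm{unif}\|_1\le2\sqrt{2\gamma}+2\gamma. \tag{14}$$

**Efron-Stein inequality.** For $f$ on a product probability space, $\mathrm{Var}f\le\sum_kE[\mathrm{Var}_kf]$, where $\mathrm{Var}_k$ is the variance in coordinate $k$ alone.

**Tensor products** (Beckner, 1975). For $1\le\alpha\le\alpha'$, the $L^\alpha\to L^{\alpha'}$ norm of a tensor product of operators is the product of their norms.

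**Parallel repetition** (Raz, 1998; Holenstein, 2009). There is a universal constant $c>0$ with the following property. If a two-player game has value at most $1-\delta$ and at most $A\ge2$ answers per player, then its $k$-fold parallel repetition has value at most $\exp(-c\,\delta^3k/\log A)$.
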